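# Coupling Lemmas Under $\mathcal C$-mixing Conditions: Optimal Exponents for Contractive Semi-norms and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan proposed extending the coupling lemmas of Berbee and Bradley to $\mathcal C$-mixing processes, in order to improve the results available for algebraic mixing rates. We study how far this is possible. One observation is replaced by a copy independent of the distant ones, and the error is the mean absolute change of observables of $\mathcal C$-norm at most one. First, an error proportional to the mixing coefficient $\varepsilon$ is attainable if the norm is stable under Lipschitz functions of several variables. The converse holds when the unit ball is pointwise closed. Second, over all semi-norms that contract under 1-Lipschitz maps of the line, the optimal worst-case error for $D$ observables is $\varepsilon^{\min(1,2/D)+o(1)}$. Finally, for any positive rate, however fast, we construct such a semi-norm and a stationary field that is $\mathcal C$-mixing at this rate, but whose error over all observables is at least $1/8$ at every distance. The lower bounds rest on a depth-free estimate for the Gaussian complexity of $\ell_1$-normalized Lipschitz networks.

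## 1 Introduction

### 1.1 Literature Review

Coupling is a standard way of carrying results from independent to dependent data. One replaces a variable $X$ by a copy $X^*$ that is independent of the distant observations and close to $X$. Berbee (1979) bounded $\mathbb P(X\ne X^*)$ by the $\beta$-mixing coefficient, and Bradley (1983) found a substitute for real variables under strong mixing. Dedecker and Prieur (2004, 2005) showed that their coefficient $\tau$ is the least possible value of $E|X-X^*|$. Rüschendorf (1985) and Dedecker, Prieur, and Raynaud de Fitte (2006) treated general metric costs by Kantorovich–Rubinstein duality.

The $\mathcal C$-mixing coefficients of Maume-Deschamps (2006) are defined by an arbitrary semi-norm, which need not come from a metric. Bernstein-type inequalities for them were proved by Hang and Steinwart (2017), Blanchard and Zadorozhnyi (2019) and Yuan (preprint). For algebraic rates, Yuan's inequality has effective sample size $N^\theta$ with $\theta<1$. Section 7 of that paper proposes to overcome this loss by developing Berbee- and Bradley-type lemmas for general $\mathcal C$-mixing processes. That proposal is our subject.

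Two other lines of work are close to ours. Bobkov and Götze (2024) bounded the Kantorovich distance between boundedly supported laws on $\mathbb R^D$ by the power $2/(D+2)$ of the largest distance between their projections. Golowich, Rakhlin, and Shamir (2018) bounded the Rademacher complexity of $\ell_1$-normalized networks of depth $H$ on $m$ points by a multiple of $\sqrt{(H+\log D)/m}$. Their depth-free bounds, and that of Sellke (2024), require Frobenius or Schatten constraints instead.

### 1.2 Challenges and Contributions

The only condition on the semi-norm in Yuan's Bernstein-type inequalities is $\|e^f\|\le\|e^f\|_\infty\|f\|$. We grant more, namely that no 1-Lipschitz map of the line increases the semi-norm. Each observable, taken alone, then has a perfect coupling. The question is whether several observables can share one.

We find the exact exponent of the loss (Theorem 2). A linear coupling lemma already fails for three observables. For all observables together, no bound that tends to zero is possible (Theorem 3). Theorem 1 identifies the property that restores a linear lemma. It covers spaces used for multidimensional expanding maps.

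The main difficulty lies in the lower bounds. The unit ball of the semi-norm must be stable under arbitrarily many alternations of averaging and Lipschitz maps, with constant exactly one. It is thus a class of networks of unbounded depth, and any estimate that pays for each layer is useless. We reduce Lipschitz maps to simple folds, and we charge each fold to the amount by which it shortens the range of the function. A high-probability form of the Gaussian contraction principle (Lemma 2) shows that this charge suffices.

Section 2 fixes the setting. Section 3 states the coupling lemmas and Section 4 the counterexamples. Section 5 gives two applications and Section 6 lists what remains open. The proofs are in the Supplementary.

## 2 $\mathcal C$-mixing and Couplings

All state spaces are standard Borel. Let $\|\cdot\|$ be a semi-norm on a vector space $\mathcal C(Z)$ of bounded Borel functions on $Z$. Put $\|g\|_{\mathcal C}=\|g\|_\infty+\|g\|$ and $\mathcal G=\{g:\|g\|_{\mathcal C}\le1\}$. For a random variable $W$ and a $Z$-valued $X$, let
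$$\phi(W,X)=\sup_{g\in\mathcal G}\big\|E[g(X)\mid W]-Eg(X)\big\|_\infty .$$

**Definition 1** A field $(Z_i)_{i\in\mathbb N^d}$ is *$\mathcal C$-mixing with rate $C$* if $\phi((Z_u)_{u\in U},Z_i)\le C(\rho(U,i))$ for all finite $U$ and $i\notin U$. Here $\rho(U,i)=\min_{u\in U}\|u-i\|_\infty$ and $C$ is non-increasing.

By $L^1$–$L^\infty$ duality, this is the covariance inequality in Yuan's Definition 1.

**Definition 2** A *decoupled copy* of $X$ is a variable $X^*$, defined on an extension of the probability space, that has the law of $X$ and is independent of $W$. Its *error* on a family $\mathcal H$ of functions is
$$\sup_{h\in\mathcal H}\big\|E\big[\,|h(X)-h(X^*)|\;\big|\,W\big]\big\|_\infty .$$

The error on $\mathcal G$ is never smaller than $\phi(W,X)$. Our upper bounds concern this conditional error. Our lower bounds hold even for the smaller quantity $\sup_hE|h(X)-h(X^*)|$.

**Definition 3** The semi-norm is *contractive* if $\psi\circ f\in\mathcal C(Z)$ and $\|\psi\circ f\|\le\|f\|$ for every $f\in\mathcal C(Z)$ and every 1-Lipschitz $\psi:\mathbb R\to\mathbb R$.

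A contractive semi-norm satisfies Yuan's Assumptions 1 and 2. Indeed, $e^x$ is $\|e^f\|_\infty$-Lipschitz on the range of $f$, and constants are Lipschitz images of $0$.

**Example 1** Call $\|\cdot\|$ an *increment semi-norm* if $\|g\|=N\big((x,y)\mapsto|g(x)-g(y)|\big)$ with $N$ monotone and sublinear, and $\mathcal C(Z)$ consists of all bounded Borel $g$ for which this is finite. Such semi-norms are contractive. They include:

- the zero, Hölder, Lipschitz and variation semi-norms (Yuan's Examples 1 and 3–5);
- the variation $\sup_{v\neq0}|v|^{-1}\int|g(x+v)-g(x)|\,dx$ on Euclidean space;
- the quasi-Hölder semi-norms of Saussol (2000).

**Example 2** Let $\mathcal S_D$ be the smallest convex set of functions on $[-1,1]^D$ that contains the coordinates $x_1,\dots,x_D$ and is stable under $f\mapsto\psi\circ f$ for all 1-Lipschitz $\psi$. It is symmetric, and its elements are 1-Lipschitz for the maximum norm. On $\bigcup_{t>0}t\mathcal S_D$ put
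$$\|f\|_D=\inf\{t>0:f\in t\mathcal S_D\}.$$
This semi-norm is contractive, because $x\mapsto\psi(tx)/t$ is again 1-Lipschitz. Each $x_l/2$ lies in $\mathcal G$.

Finally, for a family $\mathcal H$, let $\mathrm{Lip}(\mathcal H)$ consist of the functions $\Phi(h_1,\dots,h_n)$ with $n\ge1$, $h_l\in\mathcal H$ and
$$|\Phi(x)-\Phi(y)|\le\sum_lw_l|x_l-y_l|\quad\text{for some probability vector }w.$$

## 3 Coupling Lemmas

### 3.1 Linear Error

**Theorem 1** *Let $\mathcal H\subset\mathcal G$ and $\kappa>0$. Consider the following statements.*

*(i) For every pair $(W,X)$, some decoupled copy has error at most $\kappa\,\phi(W,X)$ on $\mathcal H$.*

*(ii) Every $F\in\mathrm{Lip}(\mathcal H)$ differs by a constant from an element of $\kappa\mathcal G$.*

*Then (ii) implies (i). The converse holds if $\mathcal G$ contains every Borel function in its closure for the topology of pointwise convergence.*

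For an increment semi-norm, $\|\Phi(h_1,\dots,h_n)-\Phi(0)\|_{\mathcal C}\le\sum_lw_l\|h_l\|_{\mathcal C}$. Hence (ii) holds with $\mathcal H=\mathcal G$ and $\kappa=1$, and a single copy satisfies
$$E\big[\,|g(X)-g(X^*)|\;\big|\,W\big]\le\phi(W,X)\,\|g\|_{\mathcal C}\quad\text{a.s., for each }g\in\mathcal C(Z).\tag{1}$$
This is the requested lemma, with the best constant, for every semi-norm in Example 1. The proof combines the duality used by Dedecker et al. (2006) with a minimax argument, which removes the need for a metric.

### 3.2 Contractive Semi-norms

Let $\omega_D(\varepsilon)$ be the supremum of the least attainable error, taken over all contractive semi-norms, all pairs with $\phi(W,X)\le\varepsilon$, and all families of $D$ functions in $\mathcal G$.

**Theorem 2** *Let $0<\varepsilon\le1/3$ and $L=\log(1/\varepsilon)$. With constants $K$ depending only on $D$,*
$$\omega_1(\varepsilon)=\varepsilon,\qquad \varepsilon\le\omega_2(\varepsilon)\le\varepsilon\,e^{K\sqrt L},$$
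*and, for $D\ge3$,*
$$K^{-1}L^{-1/D}\,\varepsilon^{2/D}\le\omega_D(\varepsilon)\le KL^{K}\,\varepsilon^{2/D}.\tag{2}$$

We compare this with earlier work.

1. Applying Definition 3 once, to linear combinations of the observables, and then using Bobkov and Götze (2024) gives the exponent $2/(D+2)$. We gain by applying it repeatedly.
2. The exponent $2/D$ is a known barrier for projections (Bobkov & Götze, 2024) and, in the language of approximation, for networks of bounded depth (Jiao, Wang, & Yang, 2023). We borrow the idea of comparing the rates $m^{-1/2}$ and $m^{-1/D}$. Those classes are not unit balls of contractive semi-norms, so they do not yield the lower bound in (2).
3. The two sides of (2) differ only by a power of the logarithm.

### 3.3 Vector-valued $\hat\phi$-mixing

Yuan's Definition 2 uses the coefficient
$$\hat\phi_V(W,X)=\sup_{t\in\mathbb R^q}\|\mathbb P(X\le t\mid W)-\mathbb P(X\le t)\|_\infty .$$
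Its semi-norm, the integral of the absolute mixed derivative, is not contractive for $q\ge2$. The loss is correspondingly larger.

**Proposition 1** *Let $q\ge2$ and $\hat\phi_V(W,X)\le\varepsilon$, where $0<\varepsilon\le1$. Some decoupled copy has error at most $K_q\varepsilon^{1/q}$ on the family of indicators $1[x\le t]$, $t\in\mathbb R^q$. This order cannot be improved, even when $X$ is uniform on $[0,1]^q$.*

The exponent is that of Proinov's (1988) discrepancy inequality. Here one copy serves all orthants, and the law of $X$ is arbitrary.

## 4 Counterexamples

The obstructions above occur along a single stationary process.

**Theorem 3** *Let $d\ge1$ and let $C:[1,\infty)\to(0,\infty)$ be non-increasing. In each of the following two cases there exist a compact metric space $Z$, a contractive semi-norm, and a strictly stationary field $(Z_i)_{i\in\mathbb N^d}$ that is $\mathcal C$-mixing with rate $C$ and has the stated property. Below, $i\ne j$ are arbitrary sites, and $Z^*$ is any variable that has the law of $Z_i$ and is independent of $Z_j$.*

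*(a) For arbitrary $C$,*
$$\sup_{g\in\mathcal G}E|g(Z_i)-g(Z^*)|\ge\tfrac18 .$$

*(b) Suppose $C(r)=br^{-\gamma}$ with $b,\gamma>0$, and fix $D\ge3$. There are $h_1,\dots,h_D\in\mathcal G$, depending only on $r=\|i-j\|_\infty$, such that*
$$\max_lE|h_l(Z_i)-h_l(Z^*)|\ge c\,r^{-2\gamma/D}(\log2r)^{-1/D},$$
*where $c>0$ does not depend on $r$.*

Part (a) allows geometric and faster rates. Thus Yuan's Definition 1 and Assumptions 1 and 2 imply no version of (1), even with $\phi$ replaced by an arbitrary function of $\phi$ that tends to zero at the origin. Yet each single observable of this field can be coupled with error $C(r)$.

Theorem 3 and the lower bound in (2) come from the following estimate for Example 2.

**Proposition 2** *There is an absolute constant $K_0$ such that the following holds for all $D\ge1$, $m\ge2$ and $z_1,\dots,z_m\in[-1,1]^D$.*

*(a) If $\xi_1,\dots,\xi_m$ are independent standard normal variables, then*
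$$E\sup_{f\in\mathcal S_D,\ f(0)=0}\ \frac1m\sum_{j=1}^m\xi_jf(z_j)\le K_0\sqrt{\frac{\log(mD)}m}.\tag{3}$$

*(b) If the points are distinct, there are probability measures $\nu_+$ and $\nu_-$, carried by disjoint subsets of them, such that*
$$|\nu_+f-\nu_-f|\le K_0\sqrt{\frac{\log(mD)}m}\;\|f\|_D\quad\text{for all }f.$$

## 5 Applications

### 5.1 Separated Subsamples

Let the $Z_i$ be identically distributed and $\mathcal C$-mixing with rate $C$. Let $i_1,\dots,i_n$ be sites at mutual distance at least $r\ge1$. Construct a decoupled copy $Z_k^*$ of $Z_{i_k}$ with $W=(Z_{i_1},\dots,Z_{i_{k-1}})$, using a fresh uniform variable for each $k$ as in Lemma 1. Then $Z_k^*$ is independent of $W$ and the earlier uniform variables jointly, so the $Z_k^*$ are iid.

For an increment semi-norm, (1) gives $E|g(Z_{i_k})-g(Z_k^*)|\le C(r)$ for all $k$ and all $g\in\mathcal G$. For a contractive semi-norm and $D$ given observables in $\mathcal G$, the bound is $\omega_D(C(r))$. For $D\ge3$, algebraic order $\gamma$ therefore becomes order $2\gamma/D$, up to logarithms. By Theorem 3(b), this loss is unavoidable in general.

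### 5.2 Networks of Arbitrary Depth

Consider feed-forward networks on $[-1,1]^D$ in which each unit computes $\psi(\sum_jw_jf_j+b)$ from inputs or earlier units $f_j$. Assume $\sum_j|w_j|\le1$. The bias $b$ is arbitrary, and each unit may have its own 1-Lipschitz activation $\psi$.

Every output belongs to $\mathcal S_D$. So (3) bounds the Gaussian complexity of all these networks together, after their values at $0$ are subtracted. The depth $H$ in the bound of Golowich et al. (2018) is thereby replaced by $\log m$. We know of no earlier depth-free bound for this class.

## 6 Comments and Conclusions

The coupling lemma that Yuan asked for holds for increment semi-norms. It fails under the general assumptions of the Bernstein-type inequalities, and for contractive semi-norms the exponent $\min(1,2/D)$ measures the failure. These results limit the coupling method. They do not say that the effective sample size cannot be improved by other means.

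We have not determined the logarithmic factor in (2), nor whether $\omega_2(\varepsilon)=O(\varepsilon)$. The upper bounds in Theorem 2 use contractivity, and we do not claim them under Yuan's Assumption 1 alone.

## References

Alexander, R. (1985). Lipschitzian mappings and total mean curvature of polyhedral surfaces. I. *Transactions of the American Mathematical Society, 288*, 661–678.

Arkin, E. M., Bender, M. A., Demaine, E. D., Demaine, M. L., Mitchell, J. S. B., Sethia, S., & Skiena, S. S. (2004). When can you fold a map? *Computational Geometry, 29*, 23–46.

Berbee, H. C. P. (1979). *Random walks with stationary increments and renewal theory*. Mathematisch Centrum.

Blanchard, G., & Zadorozhnyi, O. (2019). Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli, 25*, 3421–3458.

Bobkov, S. G., & Götze, F. (2024). Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint.

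Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Mathematical Journal, 30*, 69–81.

Dedecker, J., & Prieur, C. (2004). Coupling for τ-dependent sequences and applications. *Journal of Theoretical Probability, 17*, 861–885.

Dedecker, J., & Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probability Theory and Related Fields, 132*, 203–236.

Dedecker, J., Prieur, C., & Raynaud de Fitte, P. (2006). Parametrized Kantorovich–Rubinštein theorem and application to the coupling of random variables. In *Dependence in probability and statistics*. Springer.

Golowich, N., Rakhlin, A., & Shamir, O. (2018). Size-independent sample complexity of neural networks. In *Conference on Learning Theory*.

Hang, H., & Steinwart, I. (2017). A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *The Annals of Statistics, 45*, 708–743.

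Jiao, Y., Wang, Y., & Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Applied and Computational Harmonic Analysis, 65*, 249–278.

Maume-Deschamps, V. (2006). Exponential inequalities and functional estimations for weak dependent data: applications to dynamical systems. *Stochastics and Dynamics, 6*, 535–560.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and analysis*. Springer.

Proinov, P. D. (1988). Discrepancy and integration of continuous functions. *Journal of Approximation Theory, 52*, 121–131.

Rüschendorf, L. (1985). The Wasserstein distance and approximation theorems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 70*, 117–129.

Saussol, B. (2000). Absolutely continuous invariant measures for multidimensional expanding maps. *Israel Journal of Mathematics, 116*, 223–248.

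Sellke, M. (2024). On size-independent sample complexity of ReLU networks. *Information Processing Letters, 186*.

Yuan, Z. (preprint). Some notes of inequalities under $C$-mixing conditions and their applications to variance estimation. University of Hamburg.

## Supplementary

### Lemmas

**Lemma 1** *For any pair $(W,X)$ and any family $\mathcal H$ of Borel functions bounded by one, the least error of a decoupled copy on $\mathcal H$ equals*
$$\eta:=\sup_{F\in\mathrm{Lip}(\mathcal H)}\big\|E[F(X)\mid W]-EF(X)\big\|_\infty .$$
*It is attained by a function of $(W,X)$ and an independent uniform variable.*

**Proof of Lemma 1**

Every decoupled copy satisfies $E[F(X)\mid W]-EF(X)=E[F(X)-F(X^*)\mid W]$. Its error is therefore at least $\eta$.

For the converse, let $\mu$ be the law of $X$ and equip the spaces with Polish topologies. The set $\Pi$ of couplings of the law of $(W,X)$ with $\mu$ is weakly compact.

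For bounded Borel $u$ and $v$, the map $\pi\mapsto\int u(w,x)v(x^*)\,d\pi$ is continuous on $\Pi$. To see this, approximate $u$ and $v$ by continuous functions with the same bounds, in $L^1$ of the fixed marginals. Approximating $h$ uniformly by simple functions gives the same conclusion for the integrand $1_A(w)|h(x)-h(x^*)|$. Hence the constraints
$$\pi(w\in A,\,x^*\in B)=\mathbb P(W\in A)\mu(B),\qquad\int1_A(w)|h(x)-h(x^*)|\,d\pi\le\eta\,\mathbb P(W\in A)$$
define closed subsets of $\Pi$. By compactness, it suffices to satisfy finitely many of them.

These involve functions $h_1,\dots,h_n$ and sets generating a finite partition of the range of $W$. Take an atom $A$ of positive probability, and let $\nu$ be the law of $X$ given $W\in A$. The minimax theorem, applied over couplings of $\nu$ and $\mu$ and over probability vectors $w$, gives
$$\min_\pi\max_l\int|h_l(x)-h_l(x^*)|\,d\pi=\max_w\min_\pi\int\sum_lw_l|h_l(x)-h_l(x^*)|\,d\pi .$$
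The inner minimum on the right is a transport cost between the images of $\nu$ and $\mu$ in $\mathbb R^n$, because couplings of the images lift by disintegration. By Kantorovich–Rubinstein duality it is at most $\sup_{F\in\mathrm{Lip}(\mathcal H)}(\nu F-\mu F)\le\eta$.

On each event $\{W\in A\}$, draw $X^*$ from $X$ according to the minimizing coupling. This satisfies the finitely many constraints. Finally, disintegrate an element of $\Pi$ that satisfies all the constraints. Q.E.D.

The Sudakov–Fernique inequality says that a contraction does not increase the mean of a Gaussian supremum. The next lemma compares the two suprema for the *same* Gaussian vector. The path in its proof is Alexander's (1985), and the averaging along it is as in the Maurey–Pisier argument (Pisier, 1986).

**Lemma 2** *Let $(p_s,q_s,b_s)$ be a bounded family in $\mathbb R^m\times\mathbb R^m\times\mathbb R$. Suppose that, in Euclidean norm, $|q_s-q_{s'}|\le|p_s-p_{s'}|$ and $|q_s-p_s|\le\Delta$ for all $s,s'$. For a standard normal vector $\xi$, put*
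$$Y=\sup_s\big(\langle\xi,q_s\rangle+b_s\big)-\sup_s\big(\langle\xi,p_s\rangle+b_s\big).$$
*Then $\mathbb P(Y>y)\le\exp(-y^2/(5\Delta^2))$ for all $y>0$.*

**Proof of Lemma 2**

We show that $Ee^{\lambda Y}\le e^{\pi^2\lambda^2\Delta^2/8}$ for $\lambda>0$. Chernoff's bound then gives the claim, since $\pi^2/2<5$.

By separability and Fatou's lemma, we may assume that the family is finite. If $p_s=p_{s'}$, then $q_s=q_{s'}$ and we keep only the larger offset. So we may also assume that the $p_s$ are distinct.

**Step 1** (A contracting path) Put $u_s=(p_s+q_s)/2$, $v_s=(p_s-q_s)/2$ and
$$z_s(\theta)=(u_s+v_s\cos\theta,\ v_s\sin\theta)\in\mathbb R^{2m},\qquad0\le\theta\le\pi .$$
This path runs from $(p_s,0)$ to $(q_s,0)$, and $|\dot z_s|\le\Delta/2$. Moreover,
$$|z_s-z_{s'}|^2=|u_s-u_{s'}|^2+|v_s-v_{s'}|^2+\tfrac12\big(|p_s-p_{s'}|^2-|q_s-q_{s'}|^2\big)\cos\theta$$
is non-increasing in $\theta$. Hence
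$$\langle z_s-z_{s'},\,\dot z_s-\dot z_{s'}\rangle\le0.\tag{4}$$

Let $G=(\xi,\xi')$ be standard normal in $\mathbb R^{2m}$, and put $M(\theta)=\max_s(\langle G,z_s(\theta)\rangle+b_s)$. Then $M$ is Lipschitz and $Y=\int_0^\pi M'(\theta)\,d\theta$.

**Step 2** (Disjoint translates) Fix $\theta\in(0,\pi)$. Let $A_s$ be the set of $x\in\mathbb R^{2m}$ for which $s$ is the unique maximizer of $\langle x,z_s\rangle+b_s$. The $z_s$ are distinct, so these sets cover almost all of $\mathbb R^{2m}$. On $\{G\in A_s\}$ we have $M'(\theta)=\langle G,\dot z_s\rangle$.

If $x\in A_s$ and $x'\in A_{s'}$ with $s\ne s'$, adding the two strict inequalities gives $\langle x-x',z_s-z_{s'}\rangle>0$. By (4), this rules out $x-x'=\lambda(\dot z_s-\dot z_{s'})$. The translates $A_s-\lambda\dot z_s$ are therefore disjoint, and
$$1\ge\sum_s\mathbb P(G\in A_s-\lambda\dot z_s)=\sum_sE\Big[1_{A_s}(G)\,e^{\lambda\langle G,\dot z_s\rangle-\lambda^2|\dot z_s|^2/2}\Big]\ge e^{-\lambda^2\Delta^2/8}\,Ee^{\lambda M'(\theta)} .$$
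Jensen's inequality now gives $Ee^{\lambda Y}\le\pi^{-1}\int_0^\pi Ee^{\pi\lambda M'(\theta)}\,d\theta\le e^{\pi^2\lambda^2\Delta^2/8}$. Q.E.D.

Fix $\tau\in(0,1)$. A *fold* is a pair $(c,\delta)$ with $\tau/2\le\delta\le1$ and
$$c(x)=x-2\,\mathrm{med}(a,x,b)+t,\qquad-1\le a\le b\le1,\qquad\sup_{x\in\mathbb R}|c(x)-x|\le3\delta ,$$
where $\mathrm{med}$ is the median. The map $c$ is 1-Lipschitz, and necessarily $|t|\le5$.

Let $\mathcal T$ be the smallest convex set of pairs $(f,R)$ with the following two properties:

- it contains the initial pairs $(\pm x_l,1)$;
- it contains $(c\circ f,R-\delta)$ whenever $(f,R)\in\mathcal T$, $(c,\delta)$ is a fold and $\|c\circ f\|_\infty\le R-\delta$.

All its elements satisfy $\|f\|_\infty\le R\le1$. It is stable under $(f,R)\mapsto(-f,R)$, because folds are stable under $c\mapsto-c(-\,\cdot)$. Write $\mathcal T^\circ=\{f+s:(f,R)\in\mathcal T,\ s\in\mathbb R\}$, which is a convex set.

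**Lemma 3** *Every $f\in\mathcal S_D$ is within uniform distance $2\tau$ of an element of $\mathcal T^\circ$.*

**Proof of Lemma 3**

**Step 1** (Zigzags) Call $\zeta:[-R,R]\to\mathbb R$ a *zigzag* if it is continuous and piecewise linear with slopes $\pm1$, and either it has one piece or all its maximal pieces have length at least $\tau$. We claim that $\zeta\circ f\in\mathcal T^\circ$ whenever $(f,R)\in\mathcal T$. The argument is the reduction to crimps and end folds from paper folding (Arkin et al., 2004).

We use induction on the number of pieces. For one piece, $\zeta\circ f$ equals $\pm f$ plus a constant. Otherwise let $[a,b]$ be a shortest piece and put $\ell=b-a\in[\tau,1]$. Its neighbours are at least as long. So $\zeta$ is symmetric, up to distance $\ell$, about each of the points $a,b$ that is interior to $[-R,R]$.

Suppose both are interior. Take $t=a+b$ and $\delta=\ell$. Then $c$ shifts $[-R,a]$ by $\ell$, shifts $[b,R]$ by $-\ell$, and reflects $[a,b]$. Its image is $[-R+\ell,R-\ell]$. On this image define
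$$\zeta_1(y)=\zeta(y-\ell)\ \text{ for }y\le b,\qquad\zeta_1(y)=\zeta(y+\ell)\ \text{ for }y\ge a .$$
By the two symmetries, both expressions equal $\zeta(a+b-y)$ on $[a,b]$. Hence $\zeta=\zeta_1\circ c$. Three pieces of lengths $\ell_-,\ell,\ell_+$ have merged into one of length $\ell_-+\ell_+-\ell\ge\tau$.

Suppose next that $b=R$; the case $a=-R$ is symmetric. Take $t=a+b-\ell/2$ and $\delta=\ell/2$, so that $\sup|c(x)-x|=3\delta$. The image of $[-R,R]$ is $[-R+\delta,R-\delta]$, and $\zeta=\zeta_1\circ c$ with $\zeta_1(y)=\zeta(y-\ell/2)$.

In both cases $(c\circ f,R-\delta)\in\mathcal T$, and $\zeta_1$ is a zigzag with fewer pieces. The claim follows.

**Step 2** (Rounding errors do not accumulate) The set of functions within $2\tau$ of an element of $\mathcal T^\circ$ is convex and contains the coordinates. It remains to show that it is stable under a 1-Lipschitz map $\psi$.

After translating the argument of $\psi$, we may assume $\|f-\tilde f\|_\infty\le2\tau$ with $(\tilde f,R)\in\mathcal T$. The case $R=0$ is trivial. Otherwise cut $[-R,R]$ into $\lceil R/\tau\rceil$ equal cells. Their length is at most $2\tau$, and it is at least $\tau$ if there is more than one cell.

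Let $\tilde\psi$ interpolate $\psi$ linearly on each cell. Its slopes lie in $[-1,1]$, so it is a convex combination of zigzags. By Step 1, $\tilde\psi\circ\tilde f\in\mathcal T^\circ$.

For $y\in[-R,R]$, let $V$ be the random endpoint of the cell of $y$ that has mean $y$. For every real $x$,
$$|\psi(x)-\tilde\psi(y)|\le E|x-V|\le\max(|x-y|,\,2\tau).$$
Indeed, $E|x-V|$ equals $|x-y|$ when $x$ is outside the cell, and it is at most the length of the cell otherwise. Thus $\|\psi\circ f-\tilde\psi\circ\tilde f\|_\infty\le2\tau$. Q.E.D.

### Proof of Theorem 1

Under (ii), the quantity $\eta$ in Lemma 1 is at most $\kappa\phi(W,X)$. This gives (i).

Assume (i), and take $F\in\mathrm{Lip}(\mathcal H)$. Given finitely supported probability measures $\nu_\pm$, let $W$ be a fair sign and let $X$ have conditional law $\nu_W$. Lemma 1 and (i) give
$$|\nu_+F-\nu_-F|\le\kappa\sup_{g\in\mathcal G}|\nu_+g-\nu_-g|.\tag{5}$$

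The pointwise closure $\overline{\mathcal G}$ is compact in $\mathbb R^Z$, so $\overline{\mathcal G}+\mathbb R$ is closed and convex. If it did not contain $F/\kappa$, a finitely supported signed measure would strictly separate the two. That measure must vanish on constants, so it is a multiple of some $\nu_+-\nu_-$. This contradicts (5).

Hence $F/\kappa$ minus a constant is a Borel element of $\overline{\mathcal G}$. By assumption it lies in $\mathcal G$. Q.E.D.

### Proof of Proposition 2

Write $\langle\xi,f\rangle=\sum_j\xi_jf(z_j)$. Take $\tau=1/m$ and $\beta=K_1\sqrt{m\log m}\ge12$, where $K_1$ is a large absolute constant. Consider the finite random variable
$$J=\sup_{(f,R)\in\mathcal T}\big(\langle\xi,f\rangle+\beta R\big).$$

**Step 1** (A net of folds) Folds have four bounded parameters. So there is a set of $O(m^8)$ folds such that every fold $(c,\delta)$ has a representative $(c_0,\delta_0)$ in it with $\|c-c_0\|_\infty\le m^{-2}$ and $|\delta-\delta_0|\le m^{-2}$. Since $\delta\ge1/(2m)\ge m^{-2}$, we have $\delta_0\le2\delta$.

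Apply Lemma 2 to the family indexed by $\mathcal T$, with
$$p=(f(z_j))_j,\qquad q=(c_0(f(z_j)))_j,\qquad b=\beta R,\qquad\Delta=3\delta_0\sqrt m .$$
It shows that
$$\sup_{(f,R)\in\mathcal T}\big(\langle\xi,c_0\circ f\rangle+\beta R\big)\le J+\beta\delta_0/4\tag{6}$$
fails with probability at most $\exp(-\beta^2/(720m))$.

Let $\Omega_0$ be the event that (6) holds for all representatives and that $\sum_j|\xi_j|\le2m$. For $K_1$ large, the union bound and Chebyshev's inequality give $\mathbb P(\Omega_0^c)\le2/m$.

**Step 2** (Folded pairs stay below the supremum) On $\Omega_0$, for every $(f,R)\in\mathcal T$ and every fold,
$$\langle\xi,c\circ f\rangle+\beta(R-\delta)\le J+\frac{\beta\delta}2+\frac2m-\beta\delta\le J-\frac1m .$$
By minimality, each element of $\mathcal T$ is a convex combination of initial pairs and pairs produced by a fold. Therefore $J\le\max(J_0,\,J-1/m)$, where $J_0=\max_l|\langle\xi,x_l\rangle|+\beta$. It follows that $J=J_0$ on $\Omega_0$.

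**Step 3** (Part (a)) Let $f\in\mathcal S_D$ with $f(0)=0$, so that $|f|\le1$. By Lemma 3, $f$ is within $2/m$ of $\tilde f+s$ for some $(\tilde f,R)\in\mathcal T$. Evaluating at $0$ gives $|s|\le2$. Hence, on $\Omega_0$,
$$\langle\xi,f\rangle\le J_0+2\Big|\sum_j\xi_j\Big|+4 .$$
We have $EJ_0\le\sqrt{2m\log2D}+\beta$. On $\Omega_0^c$ we use $\langle\xi,f\rangle\le\sum_j|\xi_j|$, whose contribution to the mean is at most $\sqrt{2m}$ by the Cauchy–Schwarz inequality. This proves (3).

**Step 4** (Part (b)) For bounded $m$ the claim is trivial after enlarging $K_0$, since the oscillation of $f$ is at most $2\|f\|_D$. For large $m$, put $S_\pm=\sum_j\xi_j^\pm$, where $\xi_j^\pm$ are the positive and negative parts. By Markov's and Chebyshev's inequalities, some realization satisfies all of the following:

- $S_\pm\ge m/4$;
- $|S_+-S_-|\le2\sqrt m$;
- the supremum in (3) is at most four times its mean.

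Let $\nu_\pm$ give mass $\xi_j^\pm/S_\pm$ to $z_j$. Their supports are disjoint, and
$$\nu_+f-\nu_-f=\frac{\langle\xi,f\rangle-(S_+-S_-)\,\nu_-f}{S_+}.$$
This gives the bound, with a larger $K_0$, for $f\in\mathcal S_D$ with $f(0)=0$. Adding constants, changing signs and scaling give the general case. Q.E.D.

### Proof of Theorem 2

**Step 1** (Lower bounds) Take the zero semi-norm and fair signs $W,X$ with $E[X\mid W]=\varepsilon W$. Then $\phi(W,X)=\varepsilon$ and $E|X-X^*|\ge E[W(X-X^*)]=\varepsilon$. Thus $\omega_D(\varepsilon)\ge\varepsilon$ for every $D$.

For $D\ge3$, use Example 2 and a grid of $m=n^D$ points with spacing $2/n$. Let $n\ge2$ be the least integer for which $K_0\sqrt{\log(mD)/m}\le\varepsilon$. Then
$$n\le K\varepsilon^{-2/D}L^{1/D}.\tag{7}$$
Let $W$ be a fair sign and let $X$ have conditional law $\nu_W$, with $\nu_\pm$ from Proposition 2(b). Then $\phi(W,X)\le\varepsilon$.

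A decoupled copy lies in the support of $\nu_{-W}$ with probability $1/2$, and it is then a different grid point from $X$. So $\sum_lE|X_l-X_l^*|\ge1/n$. One of the functions $x_l/2\in\mathcal G$ therefore has error at least $1/(2nD)$. With (7), this is the lower bound in (2).

**Step 2** (Products) From now on the semi-norm is contractive and $h_1,\dots,h_D\in\mathcal G$. For $D=1$ we have $\|\psi\circ h_1-\psi(0)\|_{\mathcal C}\le1$ for every 1-Lipschitz $\psi$, so Theorem 1 gives $\omega_1(\varepsilon)\le\varepsilon$. Assume $D\ge2$.

The function $x^2/4$ is 1-Lipschitz on $[-2,2]$, and $uv=\frac14(u+v)^2-\frac14(u-v)^2$. Hence $\mathcal C(Z)$ is an algebra, and
$$\|uv\|\le2(\|u\|+\|v\|)\quad\text{if }|u|,|v|\le1.\tag{8}$$

For real $n\ge1$ and $k\in\mathbb Z$, let $\varphi_{n,k}(x)=(1-|nx-k|)_+$. For $\mathbf k\in\mathbb Z^D$, put $H_{n,\mathbf k}=\prod_l\varphi_{n,k_l}(h_l)$. For fixed $n$ these functions are nonnegative and sum to one, and only finitely many are nonzero. Define
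$$B(n)=\sup_{|a_{\mathbf k}|\le1}\Big\|\sum_{\mathbf k}a_{\mathbf k}H_{n,\mathbf k}\Big\| .$$
By (8), $B(n)\le K$ for $n\le2$.

**Step 3** (A two-scale inequality) We claim that, for $1\le n\le n'$,
$$B(n')\le K(n'/n)^{D/2}\big(B(n)+n'\big).\tag{9}$$
By the Hahn–Banach theorem, it suffices to prove this bound for $\sum_{\mathbf k'}|\Lambda(H_{n',\mathbf k'})|$, where $\Lambda$ is any linear functional with $|\Lambda|\le\|\cdot\|$.

Take independent fair signs $r_{l,k}$ and put
$$\chi=\prod_{l=1}^D\sum_kr_{l,k}\,\varphi_{n',k}(h_l).$$
Each factor is bounded by one and is a $2n'$-Lipschitz function of $h_l$. So $\|\chi\|\le Kn'$ by (8). Applying (8) to $\chi$ and $\sum_{\mathbf k}\pm H_{n,\mathbf k}$, with suitable signs, gives
$$\sum_{\mathbf k}|\Lambda(H_{n,\mathbf k}\chi)|\le K\big(B(n)+n'\big).$$

For fixed $\mathbf k$,
$$\Lambda(H_{n,\mathbf k}\chi)=\sum_{\mathbf k'}\Lambda(H_{n,\mathbf k}H_{n',\mathbf k'})\prod_lr_{l,k'_l},$$
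and at most $(5n'/n)^D$ coefficients are nonzero. Apply Khintchine's inequality in each of the $D$ families of signs, together with Minkowski's inequality. The mean modulus of this sum is then at least $K^{-1}$ times the $\ell_2$-norm of its coefficients. It is therefore at least $K^{-1}(n'/n)^{-D/2}$ times their $\ell_1$-norm. Summing over $\mathbf k$ and using $\sum_{\mathbf k}H_{n,\mathbf k}=1$ proves (9).

**Step 4** (Iteration) Put $Q(n)=\max(1,n^{-D/2}B(n))$. By (9), for some $K_2\ge1$,
$$Q(n')\le K_2\big(Q(n)+n'n^{-D/2}\big).$$

If $D\ge3$, this gives $Q(n)\le2K_2\,Q(n^{2/3})$. Iterating until the argument is at most $2$, we obtain $Q(n)\le K(\log3n)^K$.

If $D=2$, put $n_j=2^{j(j-1)/2}$, so that $n_{j+1}/n_j=2^j$. Induction gives $Q(n)\le Q(1)(2K_2)^j$ for $n\le n_j$. Hence $Q(n)\le\exp(K\sqrt{\log3n})$.

**Step 5** (Approximation) Up to a constant, any $F\in\mathrm{Lip}(\{h_1,\dots,h_D\})$ equals $\Phi(h)$. Here $h=(h_1,\dots,h_D)$, $\Phi(0)=0$, and $\Phi$ is 1-Lipschitz for the maximum norm.

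Let $\Phi_j$ be the multilinear interpolant of $\Phi$ on the grid of mesh $2^{-j}$ in $[-1,1]^D$. Then $|\Phi_j|\le1$ and $|\Phi_j-\Phi|\le2^{-j}$. The grids are nested, so $(\Phi_j-\Phi_{j-1})(h)$ is a combination of the $H_{2^j,\mathbf k}$ with coefficients of modulus at most $2^{1-j}$. Consequently, for every integer $I\ge0$,
$$\big\|E[F(X)\mid W]-EF(X)\big\|_\infty\le2^{1-I}+\varepsilon\Big(1+2\sum_{j=0}^I2^{j(D/2-1)}Q(2^j)\Big).$$
Choose $I$ with $\varepsilon^{-2/D}\le2^I<2\varepsilon^{-2/D}$. The right side is at most $K\varepsilon^{2/D}L\max_{j\le I}Q(2^j)$. Step 4 and Lemma 1 give the upper bounds. Q.E.D.

### Proof of Theorem 3

**Step 1** (Construction) For each $k\ge1$, take measures $\nu_{k,\pm}$ on $[-1,1]^{D_k}$, with disjoint finite supports, such that $|\nu_{k,+}f-\nu_{k,-}f|\le\varepsilon_k\|f\|_{D_k}$. They are specified in Step 3.

Let $Z=\prod_k[-1,1]^{D_k}$. For continuous $g$, let $\|g\|$ be the supremum of the $\|\cdot\|_{D_k}$ semi-norms of its sections in the $k$-th component, over all $k$ and all values of the other components. Let $\mathcal C(Z)$ consist of the continuous $g$ with $\|g\|<\infty$. This semi-norm is contractive, and half of any coordinate lies in $\mathcal G$.

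Independently for each $k$, cut $\mathbb Z^d$ into cubes of side $2^k$, using a uniformly shifted grid, and give the cubes independent fair signs. Let $W_i^{(k)}$ be the sign of the cube containing $i$. Given all shifts and signs, draw the $Z_i^{(k)}$ independently with laws $\nu_{k,W_i^{(k)}}$. The field $Z_i=(Z_i^{(k)})_{k\ge1}$ is strictly stationary, and $Z_i^{(k)}$ determines $W_i^{(k)}$.

**Step 2** (Mixing) Let $\rho(U,i)=r\ge1$. Condition on $(Z_u)_{u\in U}$ and on all shifts. The components of $Z_i$ remain independent. If the $k$-th cube of $i$ misses $U$, which is always the case when $2^k\le r$, then the $k$-th component has its unconditional law $\frac12(\nu_{k,+}+\nu_{k,-})$. Otherwise its law is $\nu_{k,+}$ or $\nu_{k,-}$.

Replace the conditional laws by the unconditional ones, one at a time. The $k$-th replacement changes the mean of $g\in\mathcal G$ by at most $\varepsilon_k$. By uniform continuity of $g$, the successive means converge to $Eg(Z_i)$. Hence
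$$\phi\big((Z_u)_{u\in U},Z_i\big)\le\sum_{k:\,2^k>r}\varepsilon_k.\tag{10}$$

**Step 3** (No close copy) Let $r=\|i-j\|_\infty$, and let $k$ be the least integer with $2^k\ge4dr$. The sites $i$ and $j$ lie in different cubes of level $k$ with probability at most $1/4$. The sign determined by $Z^{*(k)}$ is fair and independent of $W_j^{(k)}$, so it differs from $W_i^{(k)}$ with probability at least $1/4$. Thus
$$\mathbb P\big(Z^{*(k)}\ne Z_i^{(k)}\big)\ge\tfrac14.\tag{11}$$

For (a), take $\varepsilon_k=2^{-k}C(2^k)$, so that (10) is at most $C(r)$. Apply Proposition 2(b) to the rows of a Hadamard matrix of order $m=D_k$, a sufficiently large power of two. Distinct rows differ by $2$ in half of their coordinates. By (11), some coordinate has mean absolute change at least $1/4$. Half of that coordinate is the required $g$.

For (b), take $D_k=D$ and $\varepsilon_k=\min(1/3,\,b(1-2^{-\gamma}))\,2^{-k\gamma}$, so that (10) is at most $br^{-\gamma}$. Use the grids from Step 1 of the proof of Theorem 2, with spacing $2/n_k$. Let $h_1,\dots,h_D$ be the halved coordinates of the $k$-th component. By (11), one of them has mean absolute change at least $1/(4n_kD)$. Since $2^k<8dr$, the bound (7) completes the proof. Q.E.D.

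### Proof of Proposition 1

**Step 1** (Upper bound) Let $\mathcal H$ consist of the indicators $1[x_j\le s]$. The error on orthants is at most $q$ times the error on $\mathcal H$. Each $F\in\mathrm{Lip}(\mathcal H)$ satisfies
$$|F(x)-F(y)|\le\sum_{j=1}^q|G_j(x_j)-G_j(y_j)|$$
for some monotone functions $G_j:\mathbb R\to[0,1]$.

Pull back the dyadic partition of $[0,1]^q$ of mesh $2^{-\ell}$ by $(G_1,\dots,G_q)$. This gives at most $2^{q\ell}$ boxes, on each of which $F$ oscillates by at most $q2^{-\ell}$. By inclusion–exclusion and monotone limits, conditioning on $W$ changes the probability of a box by at most $2^q\varepsilon$.

At each level, approximate $F$ on each box by one of its values there. Telescoping over the levels gives
$$\big\|E[F(X)\mid W]-EF(X)\big\|_\infty\le2q\,2^{-I}+\sum_{\ell=1}^Iq\,2^{1-\ell}\,2^{q\ell}\,2^q\varepsilon .$$
Take $2^I$ of order $\varepsilon^{-1/q}$ and apply Lemma 1.

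**Step 2** (Sharpness) Let $n\ge1$ be an integer and put $u(x)=\prod_j\sin(2\pi nx_j)$. Let $W$ be a fair sign, and let $X$ have conditional density $1+Wu$ on $[0,1]^q$. Then $X$ is uniform and $\hat\phi_V(W,X)=(\pi n)^{-q}=:\varepsilon$. For any decoupled copy,
$$2^{-q}=E\big[W(u(X)-u(X^*))\big]\le2\pi n\sum_{j=1}^q\int_0^1\mathbb P\big(1[X_j\le s]\ne1[X_j^*\le s]\big)\,ds .$$
Hence some orthant, with $t=(1,\dots,1,s,1,\dots,1)$, has error at least $2^{-q-1}q^{-1}\varepsilon^{1/q}$. Q.E.D.
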